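\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}[1]{\noindent\textbf{Proof.} Appendix~\ref{#1}.\hfill$\Box$\medskip}

\title{Unbiased Sign-Full Estimators That Stay in $[-1,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In sign-full random projections, a unit vector $u\in\R^D$ is stored as the signs of $k$ random projections. Its cosine $\rho$ with a query $v$ is estimated from these signs and the unquantized projections of $v$. The standard estimators are either biased or liable to leave $[-1,1]$. We ask how many signs are needed for an estimator that is exactly unbiased and always lies in $[-1,1]$.

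\medskip\noindent For large $D$, the answer is within an additive 4 of
\[
\frac{\log D}{2\log\left(\frac1\pi\log (2D)\right)}\ \sim\ \frac{\log D}{2\log\log D}.
\]
The lower bound holds for every joint distribution of the hyperplanes and every estimator. The upper bound is an explicit estimator for iid Gaussian projections. Nine signs suffice for all $D\le10^{13}$ and do not suffice for $D=10^{24}$. It also follows that the nonlinear embedding in the Regev--Toner simulation of quantum correlations cannot be replaced by any bounded number of hyperplane tests. When $k$ is of larger order than the threshold, the estimator can in addition match the asymptotic variance of the sign-full maximum likelihood estimator.

\medskip\noindent The construction uses the lengths of the projection vectors. From the signs and the projected query alone, no bounded unbiased estimator exists for any $k$. The least worst-case bias of an estimator in $[-1,1]$ is then $\exp\{-[(\frac2\pi+o(1))k\log k]^{2k}\}$.
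\end{abstract}

\section{Introduction}

Let $u,v\in\R^D$ be unit vectors, $D\ge3$, with cosine $\rho=\langle u,v\rangle$. Draw $r_1,\dots,r_k$ iid from $N(0,I_D)$ and put
\[
x_j=\langle r_j,u\rangle,\qquad y_j=\langle r_j,v\rangle,\qquad \sigma_j=\sgn(x_j)\sgn(y_j).
\]
A database keeps only the bits $\sgn(x_j)$. By the hyperplane rounding identity \citep{GW,Charikar},
\begin{equation}\label{eq:a}
a:=E\sigma_j=\frac2\pi\arcsin\rho,\qquad\text{that is,}\qquad \rho=\sin\frac{\pi a}{2}.
\end{equation}
Logarithms are natural, $\sgn(0)=1$, and $\phi,\Phi$ are the standard normal density and distribution function.

\subsection{Sign-Sign and Sign-Full Estimators}

The sign-sign estimator is $\hat\rho_1=\sin(\frac{\pi}{2k}\sum_j\sigma_j)$. It lies in $[-1,1]$ and is biased. Every function of $\sigma_1,\dots,\sigma_k$ is biased, because its mean is a polynomial in $a$.

The query need not be quantized \citep{Dong}. \citet{Li} studied estimation from the \emph{sign-full} data $(\sgn(x_j),y_j)$ and obtained two exactly unbiased estimators,
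\[
\hat\rho_g=\frac{\sqrt{\pi/2}}{k}\sum_{j=1}^k\sgn(x_j)y_j,\qquad
\hat\rho_s=1-\frac{\sqrt{2\pi}}{k}\sum_{j=1}^k\big(-\sgn(x_j)y_j\big)_+ .
\]
Li points out two advantages of $\hat\rho_s$ over $\hat\rho_g$: it never exceeds 1, and its variance vanishes as $\rho\to1$. However, $\hat\rho_s$ is unbounded below and its variance is large near $\rho=-1$. Li's normalized versions of the two estimators are bounded but biased. The same is true of the maximum likelihood estimator (MLE), whose asymptotic variance $V_m(\rho)/k$ is the benchmark in that paper. Later work on asymmetric one-bit estimation \citep{Gao,QJL,Smola} uses estimators of the same linear type as $\hat\rho_g$, which can also leave $[-1,1]$.

Call an estimator of $\rho$ \emph{proper} if it is unbiased and takes values in $[-1,1]$. The second property is the range preservation of \citet{Hoeffding}. A proper estimator has variance at most $1-\rho^2$, so it has the advantages of $\hat\rho_s$ at both ends of the interval. Our question is whether stored signs admit one.

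\subsection{Proper Estimators in Related Models}

When neither side is quantized, proper estimators exist for all $k\ge2$ \citep{OP}. For example, $\sgn(x_1y_1+x_2y_2)$ has mean $\rho$.

For signs, the closest work concerns the classical simulation of quantum correlations. There one party holds $u$, the other holds $v$, and they must output signs whose product has mean exactly $\langle u,v\rangle$. Write
\[
w_j=y_j/\|r_j\|.
\]
In our notation, the protocol of \citet{TB} says that $\sgn\big(\sgn(x_1)w_1+\sgn(x_2)w_2\big)$ is proper when $D=3$. For general $D$, \citet{DLR} use $\frac12\log_2D+O(1)$ bits on average, with no worst-case bound. \citet{RT} use two bits in every dimension. Their starting point is $\sgn(\hat\rho_g)$ with $k=3$. They remove its bias by first mapping both vectors nonlinearly into a sum of tensor powers, following \citet{Krivine}. The resulting bits are not signs of projections of $u$, so the method cannot be applied to a database of such signs. The impossibility theorem of \citet{dG} concerns full quantum statistics, a harder task than reproducing $\langle u,v\rangle$.

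To our knowledge, it was not known whether a bounded number of signs of linear projections could suffice.

\subsection{The Question}

A \emph{$k$-sign scheme} consists of a random seed $\omega$, nonzero vectors $r_1(\omega),\dots,r_k(\omega)\in\R^D$ with an arbitrary joint distribution, and a measurable estimator $T(s,v,\omega)$. The stored word is $s(u)=(\sgn\langle r_j,u\rangle)_{j\le k}$. The scheme is \emph{unbiased} if
\[
E\,T(s(u),v,\omega)=\langle u,v\rangle\qquad\text{for all unit }u,v\in\R^D,
\]
and \emph{proper} if also $|T|\le1$. The estimator may thus use the whole query and the whole projection matrix. Let $k^*(D)$ be the least $k$ for which a proper scheme exists.

An estimator is \emph{dimension-free} if it is a function of $(\sgn(x_j),y_j)_{j\le k}$ for iid Gaussian projections. All the estimators in \citet{Li} are of this kind.

We determine $k^*(D)$ up to an additive constant (Theorem~\ref{thm:threshold}) and find the least bias of dimension-free estimators (Theorem~\ref{thm:free}). We then show that properness has no asymptotic cost in variance (Theorem~\ref{thm:eff}). Throughout,
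\[
\ell=\ell(D)=\frac1\pi\log(2D).
\]

\section{Proper Estimators for Sign-Full Random Projections}

We begin with the limit that applies to all schemes. The mean of a bounded estimator is an analytic function of
\[
\lambda=\frac{\rho}{\sqrt{1-\rho^2}},
\]
and we examine it at $\lambda=i\tanh\tau$. There $\rho=i\sinh\tau$ grows exponentially in $\tau$. The next lemma shows that the mean of a bounded estimator based on $k$ signs grows at most like $\tau^k$.

\begin{lemma}\label{lem:growth}
Let $X,Y\in\R^d$ be jointly normal, each $N(0,I_d)$, with $E XY^{\top}=\rho I_d$ and $|\rho|<1$. Let $s:\R^d\to\{\pm1\}^k$ be such that each level set agrees, up to a null set, with a cone defined by at most $k$ homogeneous linear inequalities. If $|T|\le1$, then $f(\lambda)=E\,T(s(X),Y)$ extends holomorphically to the strip $|\im\lambda|<1$. For $|\im\lambda|\le\tanh\tau$,
\begin{equation}\label{eq:growth}
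|f(\lambda)|\le\Big(2+\frac{2\tau}\pi\Big)^k,\qquad
|f'(\lambda)|\le\frac{2k}{\pi}\Big(2+\frac{2\tau}\pi\Big)^{k-1}\cosh^2\tau .
\end{equation}
\end{lemma}
\pf{app:growth}

The bounds depend neither on $d$ nor on the angles between the hyperplanes. The constant $2/\pi$ is exact, since $\sigma_1\cdots\sigma_k$ has mean $(2i\tau/\pi)^k$ at $\lambda=i\tanh\tau$.

Imaginary correlations have been used before in work on the Grothendieck constant \citep{BMMN}. The proof of the lemma is a recursion over facets in the spirit of Schl\"afli's differential formula, which \citet{RT} also use. The power $\tau^k$ parallels the logarithmic growth of the Lebesgue constants of polytopes \citep[see][]{Liflyand}.

\begin{theorem}\label{thm:lower}
Every unbiased $k$-sign scheme in dimension $D$ satisfies
\begin{equation}\label{eq:lower}
\sup|T|\ \ge\ \frac{\sqrt D}{3k\,(\ell+2)^{k-1}} .
\end{equation}
This remains true if each $r_j$ may depend on the signs $s_1(u),\dots,s_{j-1}(u)$. Without such dependence, and for even $k$, also $\sup|T|\ge\sqrt D\big/\big(3k\,2^{k-1}(\ell+2)^{k-2}\big)$.
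\end{theorem}
\pf{app:lower}

We now match this bound with iid Gaussian projections. The first step is to estimate $\sin(\psi a)$ from a single projection. For $0\le\psi\le\pi/2$, define
\begin{equation}\label{eq:g}
g_\psi(w)=\psi\cos\psi+\frac{2\psi\sin\psi}{\pi}\int_0^\infty
\left[1-\Big(1+\frac{w^2}{\sinh^2t}\Big)^{-D/2}\right]\sinh\Big(\frac{2\psi t}{\pi}\Big)\coth t\,dt .
\end{equation}
Define $\tilde g_\psi(y)$ by the same formula, with the bracket replaced by $1-\exp(-y^2/(2\sinh^2t))$.

\begin{lemma}\label{lem:one}
For $0\le\psi\le\pi/2$ and all $\rho\in[-1,1]$,
\[
E\big(\sigma_jg_\psi(w_j)\big)=E\big(\sigma_j\tilde g_\psi(y_j)\big)=\sin(\psi a).
\]
Moreover, $0\le g_\psi(w)\le\pi e^{\psi\ell(D)}$ for $|w|\le1$, and $0\le\tilde g_\psi(y)\le\pi\max(1,|y|)$ for all $y$. If $D_0\ge3$ is real and $y^2\le D_0$, then $\tilde g_\psi(y)\le\pi e^{\psi\ell(D_0)}$.
\end{lemma}
\pf{app:one}

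At $\psi=\pi/2$ this gives an unbiased estimator of $\rho$ of size $O(\sqrt D)$. To shrink it, we estimate a Taylor polynomial of the sine by products of signs, and use Lemma~\ref{lem:one} only for the remainder. For even $n\ge2$ and $0\le\theta\le\pi/2$, put
\begin{equation}\label{eq:S}
S_\theta=\sum_{\substack{j<n\\ j\text{ odd}}}(-1)^{\frac{j-1}2}\frac{\theta^j}{j!}\,\sigma_1\cdots\sigma_j
+(-1)^{\frac n2}\,\sigma_1\cdots\sigma_{n+1}\int_0^\theta\frac{(\theta-\psi)^{n-1}}{(n-1)!}\,g_\psi(w_{n+1})\,d\psi .
\end{equation}
Then $ES_\theta=\sin(\theta a)$. At $\theta=\pi/2$, the coefficients of the first sum have total size up to $\sinh(\pi/2)\approx2.30$, the constant of \citet{Groth}. To reach 1, we let four further signs vote and consult $S_\theta$ only on a tie. Majority votes also appear in \citet{RT}. For odd $k\ge7$, take $n=k-5$ and define
\begin{equation}\label{eq:p}
\hat\rho_p=\begin{cases}
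\sgn(\sigma_{k-3}+\sigma_{k-2}+\sigma_{k-1}+\sigma_k)&\text{if this sum is not }0,\\[4pt]
\displaystyle\int_0^{\pi/2}K(\theta)S_\theta\,d\theta&\text{otherwise,}
\end{cases}
\end{equation}
where $K(\theta)=\frac43\left[\cos\theta-(\frac\pi2-\theta)\sin\theta\right]$. Besides signs, $\hat\rho_p$ uses only the one real number $|w_{k-4}|$.

\begin{theorem}\label{thm:upper}
For odd $k\ge7$, the estimator $\hat\rho_p$ is unbiased. It is proper whenever some real $D_0\ge D$ satisfies
\begin{equation}\label{eq:cond}
\ell(D_0)^{k-1}\ \ge\ 16\sqrt{D_0}.
\end{equation}
\end{theorem}
\pf{app:upper}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together answer the question.

\begin{theorem}\label{thm:threshold}
Let $\kappa(D)=\dfrac{\log D}{2\log\ell(D)}$. For all sufficiently large $D$,
\[
\kappa(D)<k^*(D)<\kappa(D)+4 .
\]
For fixed $k\ge1$ and $D\to\infty$, the infimum of $\sup|T|$ over unbiased $k$-sign schemes is
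\[
\Theta_k\left(\sqrt D\,\big/\,(\log D)^{2\lfloor (k-1)/2\rfloor}\right).
\]
Both upper bounds are attained with iid Gaussian projections.
\end{theorem}
\pf{app:threshold}

Thus correlating the hyperplanes, or choosing them adaptively, saves fewer than four signs. The theorem also applies to the simulation of quantum correlations. Suppose that the sender's message and output in an exact one-way protocol depend on $u$ only through $k$ hyperplane tests. The product of the two outputs is then a proper scheme, so $k>\kappa(D)$. Hence the nonlinear step of \citet{RT} cannot be removed by using any bounded number of signs.

What is being counted is the worst-case number of hyperplanes. With a random, unbounded number of them, one could sample a term of the full Taylor series in place of (\ref{eq:S}), as in a Bernoulli factory \citep{KO}.

The estimator $\hat\rho_p$ needs the length of a projection vector. The next theorem shows that exactness is lost without this information, although by very little. Let
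\[
\beta_k=\inf_T\ \sup_{|\rho|\le1}|ET-\rho|,
\]
where $T$ ranges over dimension-free estimators with values in $[-1,1]$.

\begin{theorem}\label{thm:free}
For every $k$, no bounded dimension-free estimator is unbiased on a nondegenerate interval of values of $\rho$. If $k\ge7$ is odd and $D_0\ge3$ satisfies (\ref{eq:cond}), then $\beta_k\le e^{-D_0/2}$. As $k\to\infty$,
\[
\log\frac1{\beta_k}=\left[\Big(\frac2\pi+o(1)\Big)k\log k\right]^{2k}.
\]
\end{theorem}
\pf{app:free}

The bias of Li's normalized estimators and of the MLE is therefore forced by their boundedness, even for nonnegative data. For comparison, every function of $\sigma_1,\dots,\sigma_k$ has worst-case bias at least $e^{-(1+o(1))k\log k}$. Indeed, its mean is a polynomial in $a$ of degree at most $k$, while for odd $j$ the $j$-th Chebyshev coefficient of $\sin(\pi a/2)$ has modulus $2J_j(\pi/2)\sim2(\pi/4)^j/j!$, where $J_j$ is the Bessel function. Leaving the query unquantized gains a second exponential.

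Finally, properness is compatible with the accuracy of the MLE. By Theorem~\ref{thm:threshold}, a proper estimator can exist only if $\log D\le(2+o(1))k\log k$. A little more room is enough.

\begin{theorem}\label{thm:eff}
Let $k\to\infty$ and let $D=D_k$ satisfy $\log D=o(k\log k)$. For all large $k$ there is a proper estimator $\hat\rho_{p,m}$, a function of $(\sgn(x_j),y_j,\|r_j\|)_{j\le k}$ for iid Gaussian projections, such that
\[
\limsup_{k\to\infty}\ k\Var(\hat\rho_{p,m})\le V_m(\rho)\qquad\text{for every }\rho\in(-1,1).
\]
\end{theorem}
\pf{app:eff}

\section{A Numerical Illustration}

Table~\ref{tab} evaluates (\ref{eq:lower}) and (\ref{eq:cond}). The largest dataset in \citet{Li} has about $1.2\times10^7$ dimensions, so nine signs give a proper estimator for it. Averaging over groups of nine gives one for any longer code. With nine signs there is also a dimension-free estimator in $[-1,1]$ whose bias is at most $\exp(-5\times10^{12})$.

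The obstruction therefore appears only in very high dimension. Theorem~\ref{thm:eff} is asymptotic, and we make no claim about the mean squared error of these estimators at small $k$.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc|ccc}\hline
$k$&$D_0$&$\log_{10}\ell^{k-1}$&$\log_{10}(16\sqrt{D_0})$&$D_1$&$\log_{10}\big(3k(\ell+2)^{k-1}\big)$&$\log_{10}\sqrt{D_1}$\\\hline
9&$10^{13}$&7.91&7.70&$10^{24}$&11.81&12\\
11&$10^{21}$&11.93&11.70&$10^{32}$&15.61&16\\
13&$10^{29}$&15.98&15.70&$10^{40}$&19.58&20\\
15&$10^{38}$&20.28&20.20&$10^{48}$&23.67&24\\\hline
\end{tabular}
\caption{With $k$ signs, $\hat\rho_p$ is proper for every $D\le D_0$, and no proper scheme exists for $D=D_1$. On the left $\ell=\ell(D_0)$, and on the right $\ell=\ell(D_1)$.}\label{tab}
\end{table}

\section{Conclusion}

An unbiased estimate of the cosine that stays in $[-1,1]$ requires about $\log D/(2\log\log D)$ stored signs, and ordinary Gaussian signs achieve the optimum to within four. The stored data need not change. For longer codes, both properties can be had together with the asymptotic variance of the sign-full MLE. Our lower bound covers hyperplanes through the origin. It leaves open the corresponding threshold for dithered or multi-level quantizers.

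\appendix

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

For a Euclidean space $\mathcal E$, let $\phi_{\mathcal E}(z)=(2\pi)^{-\dim\mathcal E/2}\exp(-\frac12\sum z_i^2)$, also for complex $z$. When $\mathcal E=\{0\}$, integration over $\mathcal E$ means evaluation at $0$. For a cone $A\subseteq\mathcal E$, put
\[
q_A(\lambda,y)=\phi_{\mathcal E}(y)\int_A\phi_{\mathcal E}(x-\lambda y)\,dx .
\]
We have $X=\sqrt{1-\rho^2}\,(Z+\lambda Y)$ with $Z$ standard normal and independent of $Y$. So for real $\lambda$,
\begin{equation}\label{eq:rep}
f(\lambda)=\sum_{s\in\{\pm1\}^k}\int T(s,y)\,q_{A_s}(\lambda,y)\,dy,
\end{equation}
where $A_s$ is the cone belonging to the word $s$. For complex $\lambda$,
\[
|\phi_{\mathcal E}(y)\phi_{\mathcal E}(x-\lambda y)|=(2\pi)^{-\dim\mathcal E}
\exp\Big(-\tfrac12\|x-(\re\lambda)y\|^2-\tfrac12\big(1-(\im\lambda)^2\big)\|y\|^2\Big).
\]
The quadratic form in $(x,y)$ is positive definite, locally uniformly in the strip $|\im\lambda|<1$. Hence (\ref{eq:rep}) is holomorphic there and may be differentiated under the integrals.

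We claim that if $A$ is defined by at most $m$ homogeneous linear inequalities and $|\im\lambda|=\tanh\tau$, then
\begin{equation}\label{eq:cone}
\|q_A(\lambda,\cdot)\|_1\le\Big(1+\frac\tau\pi\Big)^m,\qquad
\|\partial_\lambda q_A(\lambda,\cdot)\|_1\le\frac m\pi\Big(1+\frac\tau\pi\Big)^{m-1}\cosh^2\tau,
\end{equation}
where $\|\cdot\|_1$ is the $L^1(dy)$ norm. Summing (\ref{eq:cone}) over the $2^k$ cones gives (\ref{eq:growth}).

We use induction on $m$, for all $\mathcal E$ at once. If $m=0$, then $A=\mathcal E$ and $q_A=\phi_{\mathcal E}(y)$. Let $m\ge1$. If $A$ has empty interior, then $q_A=0$. Otherwise $A$ has at most $m$ facets $F_j$, with inward unit normals $n_j$. Each $F_j$ is a cone in $n_j^\perp$ defined by at most $m-1$ inequalities. Since $\partial_\lambda\phi_{\mathcal E}(x-\lambda y)=-y\cdot\nabla_x\phi_{\mathcal E}(x-\lambda y)$, the divergence theorem gives
\[
\partial_\lambda q_A(\lambda,y)=\sum_j\langle n_j,y\rangle\,\phi_{\mathcal E}(y)\int_{F_j}\phi_{\mathcal E}(x-\lambda y)\,dx .
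\]
Write $y=tn_j+y'$ with $y'\perp n_j$. The $j$-th term factors as $t\phi(t)\phi(\lambda t)\,q_{F_j}(\lambda,y')$, and
\[
\int_{\R}|t\phi(t)\phi(\lambda t)|\,dt=\frac1{\pi\re(1+\lambda^2)}\le\frac1{\pi(1-\tanh^2\tau)}=\frac{\cosh^2\tau}\pi .
\]
The induction hypothesis for the facets now gives the second bound in (\ref{eq:cone}). For real $\lambda$, $\|q_A\|_1$ is a probability. Integrating the second bound along the vertical segment from $\re\lambda$ to $\lambda$, and using $d\tanh t=dt/\cosh^2t$, we get
\[
\|q_A(\lambda,\cdot)\|_1\le1+\int_0^\tau\frac m\pi\Big(1+\frac t\pi\Big)^{m-1}dt=\Big(1+\frac\tau\pi\Big)^m .
\]

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Assume $\Lambda=\sup|T|<\infty$. Take $X,Y$ as in Lemma~\ref{lem:growth} with $d=D$, independent of $\omega$, and run the scheme on $u=X/\|X\|$, $v=Y/\|Y\|$. By unbiasedness,
\begin{equation}\label{eq:F}
E\,T\Big(s(X),\frac Y{\|Y\|},\omega\Big)=E\frac{\langle X,Y\rangle}{\|X\|\|Y\|}=:F(\lambda).
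\end{equation}
The mean of the sample correlation is classical \citep{Hotelling,BOV}:
\[
F=\gamma_D\,\rho\ {}_2F_1\Big(\frac12,\frac12;\frac D2+1;\rho^2\Big),\qquad
\gamma_D=\frac2D\,\frac{\Gamma(\frac{D+1}2)^2}{\Gamma(\frac D2)^2}=\frac{(E\|X\|)^2}{D}.
\]
Since $\|X\|\ge\sum_i|X_i|/\sqrt D$, we have $\gamma_D\ge2/\pi$. Let $B\sim\mathrm{Beta}(\frac12,\frac{D+1}2)$, so that $EB=1/(D+2)$. By Euler's integral, the hypergeometric factor is $E(1-B\rho^2)^{-1/2}$. Therefore
\[
F(\lambda)=\gamma_D\,E\frac{\lambda}{\sqrt{1+(1-B)\lambda^2}},\qquad
F'(\lambda)=\gamma_D\,E\big(1+(1-B)\lambda^2\big)^{-3/2}.
\]
These expressions are holomorphic in $|\im\lambda|<1$, because $\re(1+(1-B)\lambda^2)\ge1-(\im\lambda)^2$.

For each fixed $\omega$, Lemma~\ref{lem:growth} applies to $T/\Lambda$. This includes the adaptive case, since each word still imposes $k$ linear inequalities. The extension (\ref{eq:rep}) is measurable in $\omega$, and its bounds are uniform in $\omega$. So its average over $\omega$ is holomorphic and obeys (\ref{eq:growth}). By the identity theorem, this average is $F/\Lambda$ throughout the strip.

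Choose $\tau$ with $\cosh^2\tau=D/2$. Then $e^\tau\le\sqrt{2D}$, so $2\tau/\pi\le\ell$. Also
\[
E\big(1-(1-B)\tanh^2\tau\big)\le\frac2D+\frac1{D+2}\le\frac3D .
\]
Jensen's inequality and (\ref{eq:growth}) give
\begin{equation}\label{eq:compare}
\frac2\pi\Big(\frac D3\Big)^{3/2}\le F'(i\tanh\tau)\le\Lambda\,\frac{kD}{\pi}\,(\ell+2)^{k-1}.
\end{equation}
As $2\cdot3^{-3/2}>\frac13$, this proves (\ref{eq:lower}).

Now let the scheme be non-adaptive and $k$ even. Expand
\[
T(s,v,\omega)=\sum_{I\subseteq\{1,\dots,k\}}T_I(v,\omega)\prod_{j\in I}s_j,\qquad |T_I|\le\Lambda .
\]
Almost surely $s(-X)=-s(X)$, and replacing $X$ by $-X$ negates (\ref{eq:F}). So the terms with even $|I|$ contribute zero to $F$ in total. Each of the other $2^{k-1}$ terms is an estimator bounded by $\Lambda$ that uses at most $k-1$ signs. Applying Lemma~\ref{lem:growth} to each, we may replace the right side of (\ref{eq:compare}) by $2^{k-1}\Lambda\frac{kD}\pi(\ell+2)^{k-2}$.

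\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

Let $\nu=2\psi/\pi\in[0,1]$. For $\re c>0$, put
\[
C_\nu(c)=\tfrac12\big[(c+\sqrt{c^2-1})^\nu+(c-\sqrt{c^2-1})^\nu\big].
\]
Both bases have positive real part and the expression is symmetric in them, so $C_\nu$ is holomorphic. It satisfies $C_\nu(\cos\varphi)=\cos\nu\varphi$ for $|\re\varphi|<\pi/2$. We first show that
\begin{equation}\label{eq:stieltjes}
C_\nu(c)=\cos\psi+\frac{2\sin\psi}\pi\int_0^\infty\frac{c^2}{c^2+\sinh^2t}\,\sinh(\nu t)\coth t\,dt,\qquad c>0 .
\end{equation}
The function $h(z)=(C_\nu(\sqrt z)-\cos\psi)/z$ is holomorphic off $(-\infty,0]$, and is $O(|z|^{-1/2})$ both at $0$ and at $\infty$. Cauchy's formula on a keyhole contour gives
\[
h(z)=-\frac1\pi\int_0^\infty\frac{\im h(-\xi+i0)}{\xi+z}\,d\xi .
\]
Put $\xi=\sinh^2t$. Then $\sqrt{-\xi+i0}=\cos(\frac\pi2-it)$, so $\im h(-\xi+i0)=-\sin\psi\,\sinh(\nu t)/\xi$. Since $d\xi/\xi=2\coth t\,dt$, taking $z=c^2$ yields (\ref{eq:stieltjes}).

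\medskip\noindent\emph{Means.} Write $\rho=\sin\alpha$ with $|\alpha|\le\pi/2$. Choose coordinates with $v=e_1$ and $u=(\sin\alpha)e_1+(\cos\alpha)e_2$. The first two coordinates of $r_j/\|r_j\|$ are $R(\cos\varphi,\sin\varphi)$, where $\varphi$ is uniform and independent of $R$. By the symmetry $r_j\mapsto-r_j$, we may restrict to $|\varphi|<\pi/2$. There $\sigma_j=\sgn(\varphi+\alpha)$ and $w_j=R\cos\varphi$. Hence
\begin{equation}\label{eq:polar}
E\big(\sigma_jg_\psi(w_j)\big)=\frac2\pi\int_0^\alpha E\,g_\psi(R\cos\varphi)\,d\varphi .
\end{equation}
The density of $R^2$ is $(\frac D2-1)(1-\xi)^{D/2-2}$ on $(0,1)$. Thus for $z\ge0$,
\[
E(1+zR^2)^{-D/2}=\left[-\frac1{1+z}\Big(\frac{1-\xi}{1+z\xi}\Big)^{D/2-1}\right]_{\xi=0}^{1}=\frac1{1+z}.
\]
So the bracket in (\ref{eq:g}) at $w=Rc$ has mean $c^2/(c^2+\sinh^2t)$. By (\ref{eq:stieltjes}), $Eg_\psi(Rc)=\psi C_\nu(c)$. Therefore (\ref{eq:polar}) equals $\nu\int_0^\alpha\cos\nu\varphi\,d\varphi=\sin\nu\alpha=\sin(\psi a)$.

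For $\tilde g_\psi$, use the first two coordinates of $r_j$ itself. Then $R^2/2$ is standard exponential and $Ee^{-zR^2/2}=1/(1+z)$, so the same computation applies.

\medskip\noindent\emph{Bounds.} Both functions are nonnegative. Let $c=|w|\sqrt{D/2}$ for $g_\psi$ and $c=|y|/\sqrt2$ for $\tilde g_\psi$. In both cases the bracket is at most
\[
\min\Big(1,\frac{c^2}{\sinh^2t}\Big)\le\frac{2c^2}{c^2+\sinh^2t}.
\]
So both functions are at most $2\psi C_\nu(c)\le\pi C_\nu(c)$. By (\ref{eq:stieltjes}), $C_\nu$ is nondecreasing on $[0,\infty)$. For $c=\cosh t\ge1$ we have $C_\nu(c)=\cosh\nu t\le\min\big(c,(2c)^\nu\big)$. Finally, $(2\sqrt{D/2})^\nu=e^{\psi\ell(D)}$. The three stated bounds follow.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For even $n$, Taylor's formula in $\theta$ reads
\[
\sin(\theta a)=\sum_{\substack{j<n\\ j\text{ odd}}}(-1)^{\frac{j-1}2}\frac{\theta^ja^j}{j!}
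+(-1)^{\frac n2}a^n\int_0^\theta\frac{(\theta-\psi)^{n-1}}{(n-1)!}\sin(\psi a)\,d\psi .
\]
The projections are independent, so (\ref{eq:a}) and Lemma~\ref{lem:one} give $ES_\theta=\sin(\theta a)$.

Let $G(t)=\frac12(\sin t-t\cos t)$, so that $K(\theta)=\frac83G(\frac\pi2-\theta)$. We have $(1+\partial_t^2)^2G=0$, with $G(0)=G'(0)=G''(0)=0$ and $G'''(0)=1$. For every complex $a$,
\[
\sin at-\frac{3a-a^3}2\sin t-\frac{a^3-a}2\,t\cos t=(1-a^2)^2\int_0^tG(t-\theta)\sin(a\theta)\,d\theta .
\]
Indeed, both sides solve $(1+\partial_t^2)^2y=(1-a^2)^2\sin at$, and both vanish at $t=0$ together with their first three derivatives. At $t=\pi/2$ this becomes
\begin{equation}\label{eq:vote}
\sin\frac{\pi a}2=\frac{3a-a^3}2+\frac38(1-a^2)^2\int_0^{\pi/2}K(\theta)\sin(\theta a)\,d\theta .
\end{equation}
Four independent signs of mean $a$ tie with probability $\frac38(1-a^2)^2$. Their majority, counted as 0 on a tie, has mean $(3a-a^3)/2$. The four voting signs are independent of $S_\theta$, so (\ref{eq:vote}) says that $E\hat\rho_p=\rho$.

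It remains to bound the value on a tie. Since $G'(t)=\frac12t\sin t$,
\begin{equation}\label{eq:K}
0\le K(\theta)\le\frac83\,\frac{(\pi/2-\theta)^3}{3!}.
\end{equation}
By (\ref{eq:vote}) at $a=i$, the first sum in (\ref{eq:S}) contributes at most
\[
\int_0^{\pi/2}K(\theta)\sinh\theta\,d\theta=\frac23\Big(\sinh\frac\pi2-2\Big)<\frac14 .
\]
Let $\ell_0=\ell(D_0)\ge\ell(D)$. For $j\ge1$,
\begin{equation}\label{eq:gamma}
\int_0^\theta\frac{(\theta-\psi)^{j-1}}{(j-1)!}\,e^{\psi\ell_0}\,d\psi\le\frac{e^{\theta\ell_0}}{\ell_0^{\,j}} .
\end{equation}
Use Lemma~\ref{lem:one}, then (\ref{eq:gamma}) with $j=n$, and then (\ref{eq:K}) and (\ref{eq:gamma}) with $j=4$. The last term of (\ref{eq:S}) contributes at most
\begin{equation}\label{eq:rem}
\frac{8\pi}3\,\frac{e^{\pi\ell_0/2}}{\ell_0^{\,n+4}}=\frac{8\pi}3\,\frac{\sqrt{2D_0}}{\ell_0^{\,k-1}}\le\frac{12\sqrt{D_0}}{\ell_0^{\,k-1}} .
\end{equation}
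Under (\ref{eq:cond}) this is at most $\frac34$, so $|\hat\rho_p|\le1$.

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

We have $\ell^\kappa=\sqrt D$ and $\kappa\le\pi\ell/(2\log\ell)=o(\ell)$. If $k\le\kappa$ and $D$ is large, then
\[
3k(\ell+2)^{k-1}\le\frac{3\kappa}\ell\,e^{2\kappa/\ell}\sqrt D<\sqrt D .
\]
By Theorem~\ref{thm:lower}, no proper scheme exists, even an adaptive one.

Conversely, let $k$ be the odd integer in $[\kappa+2,\kappa+4)$. For large $D$ we have $k\ge7$ and $\ell^{k-1}\ge\ell\sqrt D\ge16\sqrt D$, so Theorem~\ref{thm:upper} applies.

For fixed $k$, the lower bound on $\sup|T|$ is Theorem~\ref{thm:lower}. For the upper bound, let $n=2\lfloor(k-1)/2\rfloor$. Use $S_{\pi/2}$ if $n\ge2$, and $\sigma_1g_{\pi/2}(w_1)$ if $n=0$. The estimator is unbiased and uses $n+1\le k$ signs. By Lemma~\ref{lem:one} and (\ref{eq:gamma}), it is bounded by $\sinh\frac\pi2+\pi\sqrt{2D}/\ell^n$.

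\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

Apply Lemma~\ref{lem:growth} with $d=k$, $X=(x_j)$ and $Y=(y_j)$, so that the cones are orthants. The function $\rho(\lambda)=\lambda/\sqrt{1+\lambda^2}$ is holomorphic in the strip. Suppose $|T|\le\Lambda$ and $T$ is unbiased on an interval. Then the extension of its mean is $\rho(\lambda)$ throughout the strip. At $\lambda=i\tanh\tau$ this gives $\sinh\tau\le\Lambda(2+2\tau/\pi)^k$, which fails for large $\tau$.

\medskip\noindent\emph{Lower bound on $\beta_k$.} Let $|T|\le1$ have worst-case bias $\beta$, and put $\Delta(\lambda)=f(\lambda)-\rho(\lambda)$. Let $\tau\ge1$ satisfy
\begin{equation}\label{eq:tau}
\sinh\tau\ge2\Big(2+\frac{2(\tau+1)}\pi\Big)^k .
\end{equation}
Set $b_0=\tanh\tau$ and $b_1=\tanh(\tau+1)$. On the strip $0\le\im\lambda\le b_1$, Lemma~\ref{lem:growth} gives $|f|\le\frac12\sinh\tau$. There we also have
\[
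|\rho(\lambda)|^2=\big|1-(1+\lambda^2)^{-1}\big|\le2\cosh^2(\tau+1),\qquad \cosh(\tau+1)\le e\coth(1)\sinh\tau .
\]
Hence $|\Delta|\le6\sinh\tau$ on this strip. On the real axis $|\Delta|\le\beta$, while $|\Delta(ib_0)|\ge\frac12\sinh\tau$. Hadamard's three-lines theorem gives
\[
\tfrac12\sinh\tau\le\beta^{\vartheta}(6\sinh\tau)^{1-\vartheta},\qquad
\vartheta=1-\frac{b_0}{b_1}\ge b_1-b_0=\frac{\sinh1}{\cosh\tau\cosh(\tau+1)}\ge e^{-2\tau-1}.
\]
Thus $\beta^\vartheta\ge\frac1{12}$, and $\log(1/\beta)\le7e^{2\tau}$. For fixed $c>2/\pi$, the choice $e^\tau=(ck\log k)^k$ has $\tau\sim k\log k$, so it satisfies (\ref{eq:tau}) for large $k$. Therefore $\log(1/\beta_k)\le7(ck\log k)^{2k}$.

\medskip\noindent\emph{Upper bound on $\beta_k$.} Define $\tilde\rho_p$ by (\ref{eq:S}) and (\ref{eq:p}), with $\tilde g_\psi(y)$ in place of $g_\psi(w_{n+1})$, where $y=y_{n+1}$. This estimator is dimension-free. By Lemma~\ref{lem:one} and Appendix~\ref{app:upper}, it is unbiased, and $|\tilde\rho_p|\le1$ when $y^2\le D_0$. When $y^2>D_0$, Lemma~\ref{lem:one} and (\ref{eq:K}) bound the contribution of the last term of (\ref{eq:S}) by
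\[
\frac{8\pi}3\,\frac{(\pi/2)^{k-1}}{(k-1)!}\,|y|\le|y|,
\]
so $|\tilde\rho_p|\le1+|y|$. Clipping $\tilde\rho_p$ to $[-1,1]$ therefore creates a bias of at most $E\big(|y|1_{y^2>D_0}\big)\le e^{-D_0/2}$.

For fixed $0<c<2/\pi$, take $D_0=(ck\log k)^{2k}$. Then $\ell(D_0)\sim\frac2\pi k\log k$, so $\ell(D_0)^{k-2}/\sqrt{D_0}\to\infty$. Using $k$ or $k-1$ projections, whichever is odd, gives $\log(1/\beta_k)\ge\frac12(ck\log k)^{2k}$ for large $k$.

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

The variable $z_j=\sgn(x_j)y_j$ is sufficient for $(\sgn(x_j),y_j)$. It has the skew-normal density $p_\rho(z)=2\phi(z)\Phi(\lambda z)$ \citep{Azzalini}. With the score $L_\rho=\partial_\rho\log p_\rho$, the variance factor of the MLE is given by
\[
\frac1{V_m(\rho)}=E L_\rho^2=\frac2{(1-\rho^2)^3}\int z^2\phi(z)\frac{\phi(\lambda z)^2}{\Phi(\lambda z)}\,dz .
\]
This is positive and continuous on $(-1,1)$, since $\phi^2/\Phi$ is bounded.

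Because $\log D=o(k\log k)$, we can choose an odd block length $N\to\infty$ with $N=o(k)$ and $N^N\ge D+1$. Steps 1--3 concern one block of $N$ projections, and a bar denotes an average over the block. Implied constants do not depend on $N$, $D$ or $\rho$.

\medskip\noindent\emph{Step 1: a proper estimator close to $\hat\rho_1$.}
Consider $\hat\rho_p$ with $N$ signs in dimension $D$ or $D+1$, and take $D_0=N^N$. For large $N$ we have $\ell(D_0)\ge N$. So $\hat\rho_p$ is proper, and (\ref{eq:rem}) is at most $1/N$. Thus $\hat\rho_p$ is within $1/N$ of a multilinear polynomial $\sum_Ic_I\prod_{j\in I}\sigma_j$. The factorials in (\ref{eq:S}) give $\sum_I|c_I||I|^2=O(1)$. Taking means shows that
\[
\sum_Ic_Ia^{|I|}=\sin\frac{\pi a}2+O(1/N)\qquad\text{for all }a\in[-1,1].
\]
Let $P$ be the average of $\hat\rho_p$ over all orderings of the block. It is proper. The average of $\prod_{j\in I}\sigma_j$ over orderings differs from $\bar\sigma^{|I|}$ by at most $|I|^2/N$, by comparing sampling with and without replacement. Hence, for every outcome,
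\begin{equation}\label{eq:P}
P=\sin\frac{\pi\bar\sigma}2+O(1/N).
\end{equation}
In particular, $\Var P=O(1/N)$.

\medskip\noindent\emph{Step 2: adding noise to the query.}
Fix $b\in(0,1)$. Append an independent standard normal coordinate to each $r_j$, and apply $P$ in dimension $D+1$ to $(u,0)$ and $(bv,\sqrt{1-b^2})$. The stored signs are unchanged, and the cosine is now $b\rho$. Divide by $b$ and average over the appended coordinates. The result $U_b$ is unbiased for $\rho$, and $|U_b|\le1/b$.

Given the $r_j$, the new sign agreements are independent with means $h_b(z_j)$, where
\[
h_b(z)=2\Phi\Big(\frac{bz}{\sqrt{1-b^2}}\Big)-1,\qquad \mu_b(\rho):=Eh_b(z_j)=\frac2\pi\arcsin(b\rho).
\]
Their average has conditional variance at most $1/N$. So (\ref{eq:P}) and Taylor's formula give $U_b=b^{-1}\sin(\frac\pi2\bar h_b)+O_b(1/N)$. Expanding about $\mu_b$ and using $E(\bar h_b-\mu_b)^4=O(N^{-2})$, we obtain
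\begin{equation}\label{eq:lin}
U_b=\rho+\frac{\bar h_b-\mu_b(\rho)}{\mu_b'(\rho)}+O_b(1/N)\qquad\text{in }L^2 .
\end{equation}

\medskip\noindent\emph{Step 3: bounded estimators that are nearly efficient at one point.}
Let $\mathcal U$ consist of the finite combinations $U=\sum_ic_iU_{b_i}+\frac1N\sum_je(z_j)$, where $\sum_ic_i=1$ and $e$ is bounded and even with $\int e\phi=0$. The $c_i$, $b_i$ and $e$ do not depend on $N$ or $D$. Since $|z_j|=|y_j|$, each $U$ is unbiased. It is bounded uniformly in $N$ and $D$. By (\ref{eq:lin}), uniformly in $\rho$,
\[
N\Var U\ \to\ W_U(\rho):=\Var\Big(\sum_i\frac{c_i\,h_{b_i}(z)}{\mu_{b_i}'(\rho)}+e(z)\Big),\qquad z\sim p_\rho ,
\]
and $W_U$ is continuous on $(-1,1)$.

We claim that $\inf_{U\in\mathcal U}W_U(\rho)\le V_m(\rho)$ for each $\rho$. Let $\mathcal V$ be the span of the $h_b$ and the bounded even functions. Suppose $f\in L^2(\phi)$ is orthogonal to $\mathcal V$. Then $f$ is odd, and $\int f(z)(2\Phi(cz)-1)\phi(z)\,dz=0$ for all $c>0$. Differentiating in $c$ gives
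\[
\int_0^\infty f(z)\,z\,e^{-(1+c^2)z^2/2}\,dz=0\qquad\text{for all }c>0 .
\]
By uniqueness of the Laplace transform, $f=0$. So $\mathcal V$ is dense in $L^2(\phi)$. It is then dense in $L^2(p_\rho)$, because $p_\rho\le2\phi$ and bounded functions are dense in $L^2(p_\rho)$.

Choose $f\in\mathcal V$ close to $V_mL_\rho$ in $L^2(p_\rho)$, and rescale it so that $\partial_\rho Ef=E(fL_\rho)=1$. Then $\Var f$ is as close to $V_m$ as we wish. Write $f=\sum_id_ih_{b_i}+e+\text{const}$, with $e$ as above, and set $c_i=d_i\mu_{b_i}'(\rho)$. Then $\sum_ic_i=\partial_\rho Ef=1$, and the corresponding $U$ has $W_U(\rho)=\Var f$. This proves the claim.

\medskip\noindent\emph{Step 4: combining blocks without leaving $[-1,1]$.}
Fix $\varepsilon\in(0,1)$ and let $I_\varepsilon=[-1+\varepsilon,1-\varepsilon]$. Constants may now depend on $\varepsilon$. The open sets $\{W_U<V_m+\varepsilon\}$ cover $I_\varepsilon$. Take a finite subcover and a Lebesgue number for it. This yields $\delta\in(0,\varepsilon/2)$ and a piecewise constant rule $t\mapsto U[t]\in\mathcal U$, with finitely many values, such that
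\[
W_{U[t]}(\rho)\le V_m(\rho)+\varepsilon\qquad\text{whenever }\rho\in I_\varepsilon\text{ and }|t-\rho|\le\delta .
\]
Let $M\ge1$ bound all these estimators.

Form $J=\lfloor k/N\rfloor$ disjoint blocks. Put $Z_0=0$ and
\[
Z_j=Z_{j-1}+\begin{cases}U[Z_{j-1}/(j-1)]&\text{if }j\ge2\text{ and }|Z_{j-1}|\le j-M,\\ P&\text{otherwise,}\end{cases}
\]
where the chosen estimator is evaluated on block $j$. By induction, $|Z_j|\le j$ always. Each increment has conditional mean $\rho$. Hence $Z_J/J$ is proper.

Let $\rho\in I_\varepsilon$. By the Azuma--Hoeffding inequality,
\[
\Pr\Big(\Big|\frac{Z_{j-1}}{j-1}-\rho\Big|>\delta\Big)\le2\exp\Big(-\frac{(j-1)\delta^2}{2(M+1)^2}\Big),
\]
which is summable in $j$. Outside this event, and for $j\ge2M/\varepsilon$, we have $|Z_{j-1}|\le(1-\varepsilon/2)j\le j-M$. The $j$-th increment then has conditional variance at most $(V_m(\rho)+\varepsilon+o(1))/N$. In every case its conditional variance is $O(1/N)$. Summing the variances of the martingale increments,
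\[
N\Var Z_J\le J\big(V_m(\rho)+\varepsilon+o(1)\big)+O(1).
\]
Since $J\to\infty$ and $NJ/k\to1$, we get $k\Var(Z_J/J)\le V_m(\rho)+\varepsilon+o(1)$, uniformly on $I_\varepsilon$. Letting $\varepsilon\to0$ sufficiently slowly with $k$ defines $\hat\rho_{p,m}$.

\end{document}
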